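# A Short Proof of Convergence in the Mean for the Consensus-Based Distributed LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mateos, Schizas and Giannakis showed that their distributed least-mean square (D-LMS) algorithm is asymptotically unbiased whenever each step-size obeys a local bound. Their setting is a linear data model with the independence assumptions, positive definite regressor covariances and zero-mean link noise. We give a short, self-contained proof in the same setting. An iteration is split into a stand-alone LMS step, which contracts the mean error, and a network step, which cannot increase a weighted sum of squares. The latter fact needs only the Pythagorean theorem at each bridge sensor and the inequality $2\mathbf{x}^T\mathbf{y}\le\|\mathbf{x}\|^2+\|\mathbf{y}\|^2$ at each sensor. The proof allows arbitrary deterministic initial conditions and a somewhat wider range of step-sizes.**

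## I. INTRODUCTION

The D-LMS algorithm of Mateos, Schizas and Giannakis [6] lets an ad hoc wireless sensor network (WSN) estimate a signal online, using only noisy single-hop exchanges. The main result of [6], its Proposition 1, states that all local estimates converge in the mean under a step-size condition that each sensor can check by itself. The proof there starts the algorithm at zero, eliminates the auxiliary variables, and arrives at a second-order recursion for the whole network. It then expands the transition matrix in eigenvectors, using a spectral lemma whose proof is left to an adaptation of [10]. Later work by the same authors treats stability and mean-square performance [7], [9].

Optimization theory offers other routes, because the mean of D-LMS follows a linearized alternating-direction method of multipliers (ADMM). The closest result is the one-step inequality of Aybat, Wang, Lin and Ma [1, Lemma 2], derived from optimality conditions, the descent lemma, and three- and four-point identities. Bianchi, Hachem and Iutzeler [3], building on Condat [4] and Vũ [11], use averaged operators and the Krasnosel'skii–Mann theorem. Lu and Yang [5] obtain short proofs of ergodic rates by treating related methods as proximal point iterations in a matrix semi-norm.

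Here we prove the theorem without any of these tools, and without forming a network-wide matrix. After stating the problem (Section II), we rewrite the sensor update as an ordinary LMS step followed by a convex combination (Section III). The theorem then follows from one identity per bridge sensor and one inequality per sensor (Section IV). The sum of squares that we track is the known ADMM energy, as found in [1]. The contribution is the brief argument for its decrease. Section V concludes.

*Notation:* Vectors are bold lowercase letters and matrices are bold uppercase letters. We write $(\cdot)^T$ for transposition, $E[\cdot]$ for expectation, $|\cdot|$ for cardinality and $\mathbf{I}_p$ for the $p\times p$ identity. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

## II. PRELIMINARIES AND PROBLEM STATEMENT

The WSN has $J$ sensors and symmetric links, and sensor $j$ has neighborhood $\mathcal{N}_j$. A subset $\mathcal{B}$ of the sensors serve as *bridges*, each with a nonempty neighborhood. The bridge neighbors of sensor $j$ form the set $\mathcal{B}_j:=\mathcal{N}_j\cap\mathcal{B}$. By symmetry, for every $b\in\mathcal{B}$,

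$$b\in\mathcal{B}_j\iff j\in\mathcal{N}_b. \tag{1}$$

The connectivity and covering conditions that [6] also imposes will not be needed.

At time $t$, sensor $j$ acquires a regressor $\mathbf{h}_j(t)\in\mathbb{R}^p$ and a scalar observation $x_j(t)$. From these data and its neighbors' messages it forms an estimate $\mathbf{s}_j(t)$ of an unknown vector $\mathbf{s}_0\in\mathbb{R}^p$. The problem is to show that $E[\mathbf{s}_j(t)]\to\mathbf{s}_0$ for every $j$.

## III. THE D-LMS ALGORITHM

### A. The Recursions

Sensor $j$ has positive parameters $\mu_j,\varepsilon_j,c_j$, and we set $w_j:=\varepsilon_j^2c_j$. Besides $\mathbf{s}_j$, it stores a multiplier $\mathbf{v}_j^b$ for each $b\in\mathcal{B}_j$. Each bridge $b$ also stores a consensus variable $\bar{\mathbf{s}}_b$. For $t\ge0$, the algorithm with noisy links [6, eqs. (8)–(10)] is

$$\mathbf{v}_j^b(t)=\mathbf{v}_j^b(t-1)+\varepsilon_jc_j\big(\mathbf{s}_j(t)-\bar{\mathbf{s}}_b(t)-\mathbf{n}_j^b(t)\big), \tag{2}$$

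$$\begin{aligned}\mathbf{s}_j(t+1)=\mathbf{s}_j(t)+\mu_j\Big[&2\mathbf{h}_j(t+1)e_j(t+1)-w_j|\mathcal{B}_j|\mathbf{s}_j(t)\\&-\sum_{b\in\mathcal{B}_j}\Big(\varepsilon_j\mathbf{v}_j^b(t)-w_j\big(\bar{\mathbf{s}}_b(t)+\mathbf{n}_j^b(t)\big)\Big)\Big],\end{aligned} \tag{3}$$

$$\bar{\mathbf{s}}_b(t+1)=\frac{\sum_{j\in\mathcal{N}_b}\big(\varepsilon_j\mathbf{v}_j^b(t)+w_j\mathbf{s}_j(t+1)+\mathbf{n}_b^j(t+1)\big)}{\sum_{j\in\mathcal{N}_b}w_j}. \tag{4}$$

Here $e_j(t+1):=x_j(t+1)-\mathbf{h}_j^T(t+1)\mathbf{s}_j(t)$, and the vectors $\mathbf{n}$ are zero-mean link noises. The initial values $\mathbf{s}_j(0)$, $\bar{\mathbf{s}}_b(0)$ and $\mathbf{v}_j^b(-1)$ are arbitrary deterministic vectors.

### B. An Adapt-then-Combine Form

Let $r_j:=\mu_j^{-1}-w_j|\mathcal{B}_j|$. We assume $r_j>0$, which follows from the step-size condition in Proposition 1. Collecting the terms in $\mathbf{s}_j(t)$ turns (3) into

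$$\boldsymbol{\psi}_j(t):=\mathbf{s}_j(t)+\frac{2}{r_j}\mathbf{h}_j(t+1)e_j(t+1), \tag{5}$$

$$\big(r_j+w_j|\mathcal{B}_j|\big)\mathbf{s}_j(t+1)=r_j\boldsymbol{\psi}_j(t)+w_j\sum_{b\in\mathcal{B}_j}\Big(\bar{\mathbf{s}}_b(t)+\mathbf{n}_j^b(t)-\frac{\mathbf{v}_j^b(t)}{\varepsilon_jc_j}\Big). \tag{6}$$

Thus sensor $j$ first takes a stand-alone LMS step. It then averages the result, with weight $r_j$, against one vector of weight $w_j$ per bridge neighbor. The same weights will define the energy.

## IV. MEAN ANALYSIS

We work in the independence setting of [6]. For every $j$:

- **(As1)** The regressors $\mathbf{h}_j(t)$ are zero-mean and white. Their covariance $\mathbf{K}_{h_j}$ is positive definite, with largest eigenvalue $\lambda_j^{\max}$.
- **(As2)** $x_j(t)=\mathbf{h}_j^T(t)\mathbf{s}_0+\epsilon_j(t)$, where $\epsilon_j(t)$ is zero-mean white noise.
- **(As3)** $\mathbf{h}_j(t)$ and $\epsilon_j(t)$ are independent.

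As usual in this setting, and as required for [6, eq. (17)], each new regressor is understood to be independent of all earlier data and link noise. In particular, $\mathbf{h}_j(t+1)$ is independent of $\mathbf{s}_j(t)$.

Define

$$\mathbf{m}_j(t):=E[\mathbf{s}_j(t)]-\mathbf{s}_0,\qquad \mathbf{z}_b(t):=E[\bar{\mathbf{s}}_b(t)]-\mathbf{s}_0,\qquad \mathbf{u}_{jb}(t):=\frac{E[\mathbf{v}_j^b(t)]}{\varepsilon_jc_j},$$

and let $\mathbf{G}_j:=\mathbf{I}_p-(2/r_j)\mathbf{K}_{h_j}$. Below, a symbol without a time argument is evaluated at $t$, and a superscript $+$ means time $t+1$.

**Lemma 1:** *Under (As1)–(As3) and $r_j>0$, the following hold for all $t\ge0$, all sensors $j$ and all bridges $b$, with $b\in\mathcal{B}_j$ in (8):*

$$r_j\mathbf{m}_j^++w_j\sum_{b\in\mathcal{B}_j}(\mathbf{m}_j^++\mathbf{u}_{jb})=r_j\mathbf{G}_j\mathbf{m}_j+w_j\sum_{b\in\mathcal{B}_j}\mathbf{z}_b, \tag{7}$$

$$\mathbf{z}_b^++\mathbf{u}_{jb}^+=\mathbf{m}_j^++\mathbf{u}_{jb}, \tag{8}$$

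$$\sum_{j\in\mathcal{N}_b}w_j\mathbf{u}_{jb}^+=\mathbf{0}. \tag{9}$$

*Proof:* All means exist by induction on $t$, since products of independent integrable variables are integrable. By (As2),

$$e_j(t+1)=\epsilon_j(t+1)-\mathbf{h}_j^T(t+1)\big(\mathbf{s}_j(t)-\mathbf{s}_0\big),$$

so (5) and independence give $E[\boldsymbol{\psi}_j(t)]-\mathbf{s}_0=\mathbf{G}_j\mathbf{m}_j$. The mean of (6) is now (7), and the mean of (2) at time $t+1$ is (8). The mean of (4) reads $\sum_{j\in\mathcal{N}_b}w_j(\mathbf{m}_j^++\mathbf{u}_{jb}-\mathbf{z}_b^+)=\mathbf{0}$, which is (9) in view of (8). □

Proposition 1 of [6] assumes $\mu_j(\varepsilon_j^2c_j|\mathcal{B}_j|+2\lambda_j^{\max})<1$. That condition implies (10), so the next statement contains it.

**Proposition 1:** *Assume (As1)–(As3) and zero-mean link noise, and suppose that*

$$\mu_j\big(\varepsilon_j^2c_j|\mathcal{B}_j|+\lambda_j^{\max}\big)<1,\qquad j=1,\ldots,J. \tag{10}$$

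*Then, from any deterministic initial values, the D-LMS algorithm (2)–(4) satisfies*

$$\lim_{t\to\infty}E[\mathbf{s}_j(t)-\mathbf{s}_0]=\mathbf{0},\qquad j=1,\ldots,J.$$

*Proof:* Condition (10) says that $\lambda_j^{\max}<r_j$. Since $\mathbf{K}_{h_j}$ is positive definite, this gives $r_j>0$ and $\|\mathbf{G}_j\|<1$. Let

$$V:=\sum_{j=1}^J\Big[r_j\|\mathbf{m}_j\|^2+w_j\sum_{b\in\mathcal{B}_j}\big(\|\mathbf{z}_b\|^2+\|\mathbf{u}_{jb}\|^2\big)\Big].$$

*At bridge $b$,* take squared norms in (8) and sum over $j\in\mathcal{N}_b$ with weights $w_j$. The cross term on the left vanishes by (9), leaving

$$\sum_{j\in\mathcal{N}_b}w_j\big(\|\mathbf{z}_b^+\|^2+\|\mathbf{u}_{jb}^+\|^2\big)=\sum_{j\in\mathcal{N}_b}w_j\|\mathbf{m}_j^++\mathbf{u}_{jb}\|^2. \tag{11}$$

*At sensor $j$,* take the inner product of (7) with $2\mathbf{m}_j^+$. Apply $2\mathbf{x}^T\mathbf{y}\le\|\mathbf{x}\|^2+\|\mathbf{y}\|^2$ to each term on the right, and cancel the resulting multiples of $\|\mathbf{m}_j^+\|^2$:

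$$r_j\|\mathbf{m}_j^+\|^2+w_j\sum_{b\in\mathcal{B}_j}\big(\|\mathbf{m}_j^+\|^2+2\mathbf{u}_{jb}^T\mathbf{m}_j^+\big)\le r_j\|\mathbf{G}_j\mathbf{m}_j\|^2+w_j\sum_{b\in\mathcal{B}_j}\|\mathbf{z}_b\|^2. \tag{12}$$

Add $w_j\sum_{b\in\mathcal{B}_j}\|\mathbf{u}_{jb}\|^2$ to both sides of (12), which completes the squares $\|\mathbf{m}_j^++\mathbf{u}_{jb}\|^2$, and sum over $j$. By (1) and (11), the left side becomes $V^+$. The right side is $V$ with each $\mathbf{m}_j$ replaced by $\mathbf{G}_j\mathbf{m}_j$. Hence

$$V^+\le V-\sum_{j=1}^Jr_j\big(1-\|\mathbf{G}_j\|^2\big)\|\mathbf{m}_j\|^2. \tag{13}$$

Since $V\ge0$, summing (13) over $t$ gives $\sum_{t\ge0}\|\mathbf{m}_j(t)\|^2<\infty$ for every $j$. Therefore $\mathbf{m}_j(t)\to\mathbf{0}$. □

Two choices keep the argument short. First, the multipliers and consensus variables are kept in the recursion and need not be shown to converge. The unit eigenvalues that have to be isolated in [6] therefore never arise. Second, the data term is absorbed into $\mathbf{G}_j$ before anything is squared. This removes the function values and descent lemma used in [1] and [5], and reduces the step-size analysis to the stand-alone LMS condition $\|\mathbf{G}_j\|<1$.

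**Remark 1** (earlier ideas): Mean stability of diffusion LMS is also proved by pairing a local contraction with a nonexpansive combination step [8]. For primal-dual methods, such a factorization is the forward-backward viewpoint of [4], [11]. Relations (11) and (12) express, in local coordinates, the classical nonexpansiveness of the Douglas–Rachford map for two subspaces; see [2]. Finally, (10) is a per-sensor counterpart of the step-size condition in [3, Theorem 1], so the wider range is consistent with known optimization results. None of these results is invoked in the proof.

**Remark 2** (the constant in (10)): The coefficient of $\lambda_j^{\max}$ cannot be lowered below one. Let all sensors share the same $\mu$ and $\mathbf{K}_h$. Start all estimates and consensus variables at a common value, with zero multipliers. Then (7)–(9) give $\mathbf{u}_{jb}(t)=\mathbf{0}$ and $\mathbf{m}_j(t)=\mathbf{z}_b(t)=(\mathbf{I}_p-2\mu\mathbf{K}_h)^t\mathbf{m}_j(0)$. If $\mu\lambda^{\max}=1$ and $\mathbf{m}_j(0)$ is a top eigenvector of $\mathbf{K}_h$, this sequence alternates in sign forever, however small the $w_j$ are.

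## V. CONCLUDING REMARKS

Under the independence setting and the local condition (10), D-LMS converges in the mean for an elementary reason. The local LMS step removes energy at every sensor whose mean error is nonzero, and the network step adds none. This proves Proposition 1 of [6] in full, for arbitrary deterministic initial values. The analysis is first-order only and makes no claim about mean-square behavior, for which we refer to [7], [9].
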